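# A Population Threshold for the Univariate Marginal Distribution Algorithm on Dynamic Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime guarantees for the Univariate Marginal Distribution Algorithm (UMDA) have mostly been obtained one benchmark at a time. We analyse it on all strictly monotone functions at once, and we allow the function to be replaced before each generation, depending on the run so far.

Suppose that the UMDA uses the standard margins $1/n$ and selects $\mu\ge\ln n$ out of $\lambda\ge C\mu$ offspring, for a large constant $C$. We show that its worst case has a threshold at $\lambda=\Theta(\Lambda)$, where $\Lambda=\min\{\mu^2,n/\ln n\}$. For $\lambda\ge C\Lambda$, the expected optimisation time is always $O(\lambda n\log n)$. For $\lambda=o(\Lambda)$, reordering the bits of BinVal according to the current marginals forces superpolynomial time, and time $e^{\Omega(n)}$ if also $\lambda=\Theta(\mu)$. The upper bound covers every fixed strictly monotone function, whereas the lower bound uses a changing one.

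With $\mu=2$ and a suitable $\lambda=\Theta(\log n)$, we obtain the bound $O(n\log n\log\log n)$. The standard (1+1) EA can need $\Theta(n^{3/2})$ evaluations in the same model. Margins $\chi/n$ with a constant $\chi<1$ remove the threshold, provided that $C$ is large enough in terms of $\chi$.

## 1 Introduction

An Estimation of Distribution Algorithm (EDA) repeatedly samples from a probabilistic model and refits the model to the best samples. In the UMDA [18], the model is a product distribution on $\{0,1\}^n$, fitted to the best $\mu$ of $\lambda$ samples. Its marginals are normally confined to $[1/n,1-1/n]$. These *margins* let the algorithm repair marginals that random fluctuations, known as *genetic drift* [5], have moved the wrong way.

Dang, Lehre and Nguyen [1] used the level-based theorem to show that logarithmic populations and a constant ratio $\lambda/\mu$ suffice on three benchmarks. They proved the bound $O(n\lambda\log\lambda+n^2)$ for LeadingOnes and BinVal. For OneMax they proved $O(\lambda n)$ and $O(\lambda\sqrt n)$ in two ranges of $\mu$, as did Witt [20] independently for $\lambda=\Theta(\mu)$. Later work treats LeadingOnes with large populations [4] and a deceptive function [13]. Each of these proofs uses the structure of its fitness function. They leave open which parameters make the UMDA a reliable hill climber on a broad class of problems.

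For the compact Genetic Algorithm (cGA) without margins, Droste [6] studied linear functions. A significance-based variant solves OneMax and BinVal in time $O(n\log n)$ [3]. Florescu et al. [8] analysed the cGA on BinVal with a fresh random bit order in each iteration. Their upper bounds use margins narrower than $1/n$.

For mutation-based algorithms, the usual test of hill climbing is the class of strictly monotone functions, on which turning a zero into a one always increases the fitness. The (1+1) EA with mutation rate $\chi/n$ optimises all of them in time $O(n\log n)$ if $\chi<1$, but can need exponential time if $\chi\ge2.2$ [2, 17]. Many other algorithms show a similar dichotomy [15]. For $\chi=1$, Lengler, Martinsson and Steger [16] proved the bound $O(n\log^2n)$. If the function may change in response to the run [12], the worst case for $\chi=1$ is $\Theta(n^{3/2})$ [10, 11].

This paper studies the UMDA in the latter model, which we call a *monotone environment*. Our main result locates the required offspring population size up to constant factors.

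**Theorem 1.** *There are constants $C,c,c'>0$ such that the following holds for all large $n$. Consider the UMDA with margins $1/n$, $\mu\ge\ln n$ and $\lambda\ge C\mu$, and let*
$$\Lambda:=\min\{\mu^2,\ n/\ln n\}.$$

*(a) If $\lambda\ge C\Lambda$, then the expected optimisation time is $O(\lambda n\log n)$ in every monotone environment, and in particular on every fixed strictly monotone function.*

*(b) If $\lambda\le c\Lambda$, then there is a monotone environment in which, with probability at least $1-e^{-c'\mu^2n/\lambda^2}$, the optimum is not sampled within $e^{c'\mu^2n/\lambda^2}\ge n^{c'(\Lambda/\lambda)^2}$ generations.*

Part (b) gives time $e^{\Omega(n)}$ for $\mu=\Theta(\log n)$ and a large constant ratio $\lambda/\mu$. This is the setting in which the UMDA solves OneMax in time $O(n\log n)$. By Theorem 9, increasing $\lambda$ by a logarithmic factor makes every monotone environment solvable in time $O(n\log^2n\log\log n)$. Even for the fixed function BinVal, this improves the bound of [1] by a factor of nearly $n$. We know of no earlier published polynomial bound for the UMDA on all strictly monotone functions. Table 1 gives an overview.

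**Table 1.** Expected optimisation times. Margins and mutation rates are $1/n$ unless stated. The constants $C$ and $c$ are sufficiently large and sufficiently small, respectively.

| Problem | Algorithm | Constraints | Runtime |
|---|---|---|---|
| OneMax | UMDA | $C\ln n\le\mu\le c\sqrt n$, $\lambda\ge C\mu$ | $O(\lambda n)$ [1] |
| BinVal | UMDA | $\mu\ge C\ln n$, $\lambda\ge C\mu$ | $O(n\lambda\log\lambda+n^2)$ [1] |
| Fixed strictly monotone | (1+1) EA | | $O(n\log^2n)$ [16] |
| Worst monotone environment | (1+1) EA | | $\Theta(n^{3/2})$ [10, 11] |
| | UMDA | margins $\chi/n$, constant $\chi<1$, $\lambda\ge C(\mu+\ln n)$ | $O(\lambda n+\mu n\log n)$ [Thm. 8] |
| | UMDA | $2\le\mu<n$, $\lambda\ge C\mu(\mu+\ln n)$ | $O(\lambda n\log(\lambda/\mu))$ [Thm. 9] |
| | UMDA | $\mu\ge n^{1/3}$, $\lambda\ge C(\mu+n/\ln n)$ | $O(\lambda n\log n)$ [Thm. 10] |
| | UMDA | $30\mu\le\lambda\le c\Lambda$ | $e^{\Omega(\mu^2n/\lambda^2)}$ [Thm. 11] |

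The threshold comes from a close balance. Near the optimum, the margins insert about one new zero per offspring. An isoperimetric inequality shows that selection which ignores these zeros must gain at least about $1-\mu/\lambda$ ones elsewhere. This falls just short of compensating for them. The deficit disappears if marginals, being multiples of $1/\mu$, are too coarse for the inequality to be nearly tight, which happens for $\lambda\ge C\mu^2$. It also disappears if enough marginals stay away from the borders, which happens for $\lambda\ge Cn/\ln n$. When $\lambda$ is well below both values, a suitable environment sustains a deficit.

*Related ideas.* Our environment is inspired by Switching Dynamic BinVal [11], which orders bits according to the current search point of the (1+1) EA. The observation in [8] that every monotone comparison gives a signal to at least one bit is a two-sample counterpart of our use of isoperimetry. The condition $\lambda=\Omega(\mu^2)$ also occurs in [13], as a sufficient condition for a particular deceptive function.

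Section 2 describes the model and the tools. Section 3 analyses one generation and treats narrow margins as a first application. Section 4 proves Theorem 1(a), Section 5 proves Theorem 1(b), and Section 6 concludes.

## 2 Preliminaries

Throughout, $n$ is sufficiently large, $[n]=\{1,\dots,n\}$, $\gamma:=\mu/\lambda$ and $w^+:=\max\{w,0\}$. For bitstrings, $x<x'$ means that $x\ne x'$ and $x_i\le x'_i$ for all $i$. We write $\mathbf 1$ for an all-ones string.

### 2.1 Monotone Environments

**Definition 2.** A function $f:\{0,1\}^n\to\mathbb R$ is *strictly monotone* if $x<x'$ implies $f(x)<f(x')$. A *monotone environment* chooses a strictly monotone function $f_t$ before generation $t$ is sampled. The choice may depend on all earlier generations.

Every $f_t$ has the unique optimum $\mathbf 1$. Examples are $\mathrm{OneMax}(x)=\sum_ix_i$ and $\mathrm{BinVal}(x)=\sum_i2^{n-i}x_i$.

### 2.2 Univariate Marginal Distribution Algorithm

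The UMDA with margins $\chi/n$, where $0<\chi\le1$, starts in the *state* $\pi_0=(1/2,\dots,1/2)$. Generation $t$ consists of three steps.

1. Let $p_t(i)$ be the point of $[\chi/n,1-\chi/n]$ closest to $\pi_t(i)$.
2. Sample $\lambda$ independent offspring from the product distribution with marginals $p_t$.
3. Select the $\mu$ best under $f_t$, breaking ties uniformly at random. Let $\pi_{t+1}$ be their average.

The standard choice is $\chi=1$. The *optimisation time* is the number of evaluations until $\mathbf 1$ is sampled. For the analysis, the algorithm keeps running afterwards. We measure the distance from the optimum by
$$\Phi_t:=\sum_{i=1}^n(1-\pi_t(i)).$$
When discussing one generation, we condition on the past and on $f_t$. We then write $\pi_i$, $p_i$ and $y_i:=1-p_i$, and use primes for the next generation.

### 2.3 Truncation Selection

**Lemma 3.** *In each generation there are a random variable $B\sim\mathrm{Beta}(\mu+1,\lambda-\mu)$ and functions $h_b:\{0,1\}^n\to[0,1]$ with $\mathbb E[h_b(x)]=b$ under the sampling distribution, such that the following holds. Given $B=b$, the selected individuals are independent with distribution $h_b(x)\Pr(x)/b$. The function $h_b$ equals $1$ above some fitness value, is a positive constant at that value, and equals $0$ below it. In particular,*
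$$h_b(x)>0\ \text{ and }\ x<x'\quad\Longrightarrow\quad h_b(x')=1.\tag{1}$$

*Proof.* Give offspring $x^{(k)}$ the rank
$$r_k=\Pr\nolimits_x\big(f(x)>f(x^{(k)})\big)+V_k\Pr\nolimits_x\big(f(x)=f(x^{(k)})\big),$$
where the $V_k$ are independent and uniform on $[0,1]$. The ranks are then independent and uniform, and selection takes the $\mu$ smallest. Let $B$ be the next smallest rank, and let $h_b(x)=\Pr(r_1<b\mid x^{(1)}=x)$. Given $B=b$ and the set of selected indices, the selected offspring, listed by index, are independent copies of $x^{(1)}$ conditioned on $r_1<b$. ∎

Since $\Pr(B>b)=\Pr(\mathrm{Bin}(\lambda,b)\le\mu)$, Chernoff bounds give
$$\Pr(B>b)\le e^{-\lambda b/8}\quad(b\ge2\gamma),\qquad \Pr(|B-\gamma|>\gamma/200)\le2e^{-\Omega(\mu)}.\tag{2}$$
Call $b$ *typical* if $\gamma/8\le b\le8\gamma$. By (2) and Markov's inequality for the binomial distribution, $B$ is typical with probability at least $1-e^{-\mu}-1/8>1/2$.

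### 2.4 An Isoperimetric Inequality

The first inequality below is the Poincaré inequality. Both follow from the standard orthonormal expansion for product measures [19, Chapter 8].

**Lemma 4.** *Let $A$ be an increasing set of probability $r$ under a product distribution with marginals $p_i\in(0,1)$. Put $H_i=\mathrm{Cov}(x_i,1_A)$, $H=\sum_iH_i$ and $H_J=\sum_{i\in J}H_i$. Then all $H_i$ are non-negative and $H\ge r(1-r)$. If $J$ contains every $i$ with $p_i<2r$, then $3H+H_J\ge4r(1-r)$.*

*Proof.* Let $\mathrm{Inf}_i$ be the probability that flipping bit $i$ changes membership in $A$. Then $H_i=p_iy_i\mathrm{Inf}_i$ and $\mathrm{Inf}_i\le\Pr(A\mid x_i=1)\le r/p_i$. Let $c_S$ be the coefficients of $1_A$ in the orthonormal basis $\prod_{i\in S}(x_i-p_i)/\sqrt{p_iy_i}$. We have $\sum_{S\ni i}c_S^2=H_i$ and $c_{\{i\}}^2=H_i\mathrm{Inf}_i$. Hence
$$2r(1-r)=2\sum_{S\ne\emptyset}c_S^2\le\sum_S|S|c_S^2+\sum_ic_{\{i\}}^2=\sum_iH_i(1+\mathrm{Inf}_i).$$
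Now use $\mathrm{Inf}_i\le1$ for all $i$, and $\mathrm{Inf}_i\le1/2$ for $i\notin J$. ∎

We also use Harris's inequality [9]: two non-increasing functions of independent bits have non-negative covariance.

### 2.5 Variable Drift

**Theorem 5** (see [14]). *Let $(X_t)$ take values in $\{0\}\cup[x_{\min},x_{\max}]$, where $x_{\min}>0$, and let $d$ be positive and non-decreasing. Suppose that $\mathbb E[X_t-X_{t+1}\mid\text{past}]\ge d(X_t)$ whenever $X_t>0$. Then the expected time to reach $0$ is at most $x_{\min}/d(x_{\min})+\int_{x_{\min}}^{x_{\max}}dx/d(x)$.*

## 3 Progress of the UMDA in One Generation

Fix a generation and a value $B=b$, and write $h=h_b$. Let $q_i$ be the probability that a selected individual has a one in position $i$. Then $q_i-p_i=\mathrm{Cov}(x_i,h)/b\ge0$.

Let $U=\{i:p_i=1-\chi/n\}$ be the set of positions at the upper border. An offspring has $Y:=\chi|U|/n\le1$ zeros in $U$ on average. Define the *gain* and the *loss* by
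$$G:=\sum_{i\notin U}(q_i-p_i),\qquad L:=\sum_{i\in U}(1-q_i).$$
For $J\subseteq[n]\setminus U$, let $G_J$ be the part of $G$ coming from $J$. Put $\sigma:=L/Y\in[0,1]$, with $\sigma=0$ if $U$ is empty. Since $p_i\ge\pi_i$ outside $U$,
$$D(b):=\mathbb E[\Phi-\Phi'\mid B=b]=\sum_i(q_i-\pi_i)\ge G-L\ge-1.\tag{3}$$

### 3.1 Gain and Loss

Write $x=(u,v)$, where $u$ consists of the bits in $U$. Put
$$\omega=\Pr(u=\mathbf 1),\quad\beta(u)=\mathbb E_v[h(u,v)],\quad a=\Pr\nolimits_v(h(\mathbf 1,v)=1),\quad s=\Pr\nolimits_v(h(\mathbf 1,v)>0).$$
We have $\omega\ge(1-1/n)^n\ge1/3$. Therefore $b\le\beta(\mathbf 1)\le3b$ and $a\le3b$.

The *layers* of $h(u,\cdot)$ are the increasing sets $\{v:h(u,v)>\zeta\}$ for $0<\zeta<1$. Their indicator functions integrate to $h(u,\cdot)$. Thus $bG$ is the average, over $u$ and $\zeta$, of the quantity $H$ of Lemma 4. Likewise, $bG_J$ is the average of $H_J$.

**Lemma 6.** *If $b\le1/4$, then $G\ge(1-b)\sigma$. If in addition $J\subseteq[n]\setminus U$ contains all $i\notin U$ with $p_i<8b$, then $3G+G_J\ge4(1-b)\sigma$.*

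*Proof.* Let $\ell(u)=\min\{\beta(u),a\}$ and $\bar\ell=\mathbb E[\ell(u)]$.

**Step 1: the gain.** Consider a layer of probability $r$.

If $u\ne\mathbf 1$, then (1) gives $r\le a$, and hence $\ell(u)=\beta(u)$. Lemma 4 yields $H\ge r(1-a)$ and $3H+H_J\ge4r(1-a)$.

If $u=\mathbf 1$, then $r\ge a=\ell(u)$, so $H\ge a(1-r)$. We also have $3H+H_J\ge4a(1-r)$. For $r\le4b$ this follows from the second part of Lemma 4. For $r>4b$ it follows from the first part, because $3r\ge4a$.

The integral over $\zeta$ of $r(1-a)$ in the first case, and of $a(1-r)$ in the second, is $\ell(u)-a\beta(u)$. Averaging over $u$ gives
$$bG\ge\bar\ell-ab,\qquad b(3G+G_J)\ge4(\bar\ell-ab).\tag{4}$$

**Step 2: the loss.** Let $z$ be the number of zeros in $u$. Then $bL=\mathbb E[z\beta]=\mathbb E[z\ell]$. The function $a-\ell$ is non-increasing and vanishes when $z=0$. Harris's inequality and $\mathbb E[\max\{z,1\}]=Y+\omega$ give
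$$bL=aY-\mathbb E[\max\{z,1\}(a-\ell)]\le Y\bar\ell-\omega(a-\bar\ell).$$
Since $(1-b)\omega\ge1/4\ge Yb$, it follows that
$$(1-b)bL\le Y(1-b)\bar\ell-Yb(a-\bar\ell)=Y(\bar\ell-ab).$$
Together with (4), this proves both claims when $Y>0$. They are trivial when $Y=0$. ∎

The next lemma shows that the gain cannot be negligible.

**Lemma 7.** *Let $b\le1/24$ and $Q:=\sum_{i\notin U}y_i\min\{1,p_i/b\}$. Then $G\ge\min\{1,Q\}/30$. Moreover, $s\le1/2$ implies $G\ge1/6$.*

*Proof.* Let $g=h(\mathbf 1,\cdot)$, $\beta=\beta(\mathbf 1)\in[b,1/8]$ and $H=\sum_{i\notin U}\mathrm{Cov}(v_i,g)$. Keeping only the contribution of $u=\mathbf 1$ gives $G\ge H/(3b)$.

*Case 1: $s\le1/2$.* All layers of $g$ have probability at most $1/2$. Lemma 4 gives $H\ge\beta/2$, so $G\ge1/6$.

*Case 2: $a\ge\beta/8$.* Here $H\ge a(1-\beta)\ge\beta/10$, so $G\ge1/30$.

*Case 3: $s>1/2$ and $a<\beta/8$.* Fix $i\notin U$, and let $g^0$ and $g^1$ be $g$ with bit $i$ set to $0$ and $1$. Put $s_i=\Pr(g^0>0)\ge s-p_i$. By (1), $\mathbb E[g^1]\ge s_i$ and $a\ge p_is_i$. Also,
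$$\mathrm{Cov}(v_i,g)=p_i(\mathbb E[g^1]-\beta)=y_i(\beta-\mathbb E[g^0]).$$
If $p_i\le1/4$, the first expression is at least $p_i/8$. If $p_i>1/4$, then $\mathbb E[g^0]\le s_i\le4a<\beta/2$, and the second is at least $y_ib/2$. Summing gives $H\ge bQ/8$, so $G\ge Q/24$. ∎

Let $\Phi^*:=\sum_{i\notin U}(1-\pi_i)$, and call a state *final* if $\Phi^*\le1/2$. In a final state, each offspring is optimal with probability at least $\omega/2\ge1/6$. Suppose that, after any history, a final state is reached within $\tau$ generations in expectation. Then the expected optimisation time is at most $6\lambda(\tau+1)$. We will therefore apply Theorem 5 with the potential set to zero in final states, which can only increase the drift.

In a non-final state, $1/2<\Phi\le\Phi^*+1\le3\Phi^*$ and $Q\ge\frac12\Phi^*\min\{1,\chi/(nb)\}$. For constant $\chi$, Lemma 7 thus gives
$$G=\Omega\big(\min\{1,\Phi/(\gamma n)\}\big)\qquad\text{in non-final states, for }b\le8\gamma\le1/24.\tag{5}$$

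### 3.2 Narrow Margins

**Theorem 8.** *For every constant $\chi\in(0,1)$ there is a constant $C$ such that the UMDA with margins $\chi/n$, $\mu\ge1$ and $\lambda\ge C(\mu+\ln n)$ has expected optimisation time $O(\lambda n+\mu n\log n)$ in every monotone environment.*

*Proof.* Let $b_0=\min\{1/24,(1-\chi)/2\}$. For $b\le b_0$, Lemma 6 gives $L\le\chi G/(1-b)\le\frac{2\chi}{1+\chi}G$, and so $D(b)=\Omega(G)$. For large $C$, we have $8\gamma\le b_0$ and, by (2), $\Pr(B>b_0)\le n^{-4}$. By (3) and (5), the drift of $\Phi$ in non-final states is $\Omega(\min\{1,\Phi/(\gamma n)\})$. Theorem 5 gives $O(n+\gamma n\log n)$ generations. ∎

## 4 Upper Bounds for the UMDA with Standard Margins

From now on $\chi=1$. The first inequality of Lemma 6 then no longer shows that the gain exceeds the loss. We use the second inequality, with a different set $J$ in each of two regimes.

### 4.1 Small parent population size

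**Theorem 9.** *There is a constant $C$ such that the UMDA with margins $1/n$, $2\le\mu<n$ and $\lambda\ge C\mu(\mu+\ln n)$ has expected optimisation time $O(\lambda n\log\min\{\lambda/\mu,n\})$ in every monotone environment.*

For $\mu=2$ and the smallest admissible $\lambda$, this is $O(n\log n\log\log n)$.

*Proof.* Since $\mu<n$, we have $U=\{i:\pi_i=1\}$. Put $Z=\{i:\pi_i=0\}$, $\varepsilon=|Z|/n$ and $\varphi=\Phi/n$, so that $\varepsilon\le\varphi\le1-Y$. All positions outside $Z$ have $p_i\ge1/\mu$, and $D(b)=G-L+\varepsilon$.

Let $b_0=1/(12\mu)$. For large $C$, we have $8\gamma\le b_0$ and $\Pr(B>b_0)\le n^{-4}$.

**Step 1: the drift is non-negative for $b\le b_0$.** Lemma 6 applies with $J=Z$. From $q_i\le p_i/b$ we get $G_Z\le(1-b)\varepsilon/b$. With $w=\sigma-\varepsilon/b$, the two inequalities of the lemma therefore give $G\ge(1-b)(\sigma+w^+/3)$. Hence
$$D(b)\ge\sigma(1-Y)-bw+(1-b)w^+/3\ge\sigma\varphi+w^+/4.$$
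We also have $D(b)\ge G-\sigma$. Writing $G\varphi=(G-\sigma)\varphi+\sigma\varphi$ and $G-\varepsilon/b=(G-\sigma)+w$, we obtain
$$D(b)\ge\max\Big\{\frac{G\varphi}2,\ \frac{G-\varepsilon/b}5\Big\}\qquad(b\le b_0).\tag{6}$$
This holds in every state. Values $b>b_0$ contribute at least $-n^{-4}$ to the drift.

**Step 2: far from the optimum.** Let $c_0=10^{-5}$. In a non-final state with $\varphi\ge c_0\gamma$, (5) and (6) show that the drift is $\Omega(\varphi)$. By Step 1, the same holds for the drift over two generations.

**Step 3: close to the optimum.** Consider a non-final state with $\varphi<c_0\gamma$. We show that the drift over two generations is $\Omega(\varphi/\gamma)$. Fix a typical $b$. By (5), $G=\Omega(\varphi/\gamma)$.

*Case 1: $G\ge2\varepsilon/b$.* Then $D(b)\ge G/10$ by (6).

*Case 2: $G<2\varepsilon/b$.* Then $G<16c_0$, so $s>1/2$ by Lemma 7. Let $v^0$ be $v$ with all bits in $Z$ set to zero. By (1), $h(u,v)=1$ whenever $u=\mathbf 1$, $h(\mathbf 1,v^0)>0$, and $v$ has a one in $Z$. These three events are independent, with probabilities at least $1/3$, $s-\varepsilon\ge1/4$ and $\varepsilon/2$. So the first selected individual has a one in $Z$ with probability at least $\varepsilon/(24b)\ge G/48$.

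Condition on such an individual, with a one in position $i\in Z$. Since $q_i\le1/n+G\le1/4$ and $\mu\ge2$, the conditional mean of $1-\pi'_i$ is at least $3/8$. Thus $1-\pi_i'\ge1/4$ with probability at least $1/8$. The second selected individual has at most $\Phi+1\le3\Phi$ zeros on average, so it has more than $48\Phi$ zeros with probability at most $1/16$. With conditional probability at least $1/16$, we therefore have
$$1/\mu\le\pi'_i\le3/4\qquad\text{and}\qquad\varepsilon'\le48c_0\gamma.$$
In such a state, every typical $b'$ gives $Q'\ge1/4$, $G'\ge1/120$ and $\varepsilon'/b'\le384c_0\le1/240$. By (6), $D'(b')\ge1/1200$. The second generation thus contributes $\Omega(G)$.

All other outcomes contribute at least $-2n^{-4}$ in total. As $\varphi>1/(2n)$, this proves the claim.

**Step 4: the runtime.** By Steps 2 and 3, the drift over two generations from a non-final state is
$$\Omega\big(\max\{\varphi,\min\{\gamma,\varphi/\gamma\}\}\big),$$
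and this expression is non-decreasing in $\varphi$. Apply Theorem 5 to every second generation. Splitting the integral at $\varphi=\gamma^2$ and $\varphi=\gamma$ gives $O(\gamma n\log n+n+n\log(1/\gamma))$ generations. This is $O(n\log(1/\gamma))$ because $\gamma\ln n\le1$. Using only the bound $\Omega(\varphi)$ gives $O(n\log n)$ generations. ∎

### 4.2 Large parent population size

Here we use a potential that gives slightly more weight to gains at small marginals. Genetic drift increases this potential, and the proof bounds that increase by a fraction of the gain.

**Theorem 10.** *There is a constant $C$ such that the UMDA with margins $1/n$, $\mu\ge n^{1/3}$ and $\lambda\ge C(\mu+n/\ln n)$ has expected optimisation time $O(\lambda n\log n)$ in every monotone environment.*

*Proof.* **Step 1: the potential.** Put
$$N=\min\{\mu,n\},\qquad\kappa=\min\Big\{\frac{\mu}{60n},\frac1{3\ln n}\Big\},\qquad\eta=\kappa\ln(1+N/2).$$
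Let $\psi(z)=z+\kappa z\ln(1+Nz)$ and $\Psi=\sum_i\psi(1-\pi_i)$. Then $\Phi\le\Psi\le2\Phi$ and $\frac14\kappa\ln n\le\eta\le\frac13$. Consequently $\kappa=o(\eta)$ and
$$\gamma/\eta\le\max\{240n/(\lambda\ln n),\,12\gamma\}\le240/C.$$
Fix $b\le2\gamma$. For large $C$ and $n$, both $\kappa$ and $\gamma$ are at most $\eta/1000$.

**Step 2: one position.** Let $z=1-q_i\le y_i$. The variable $W=1-\pi'_i$ has distribution $\mathrm{Bin}(\mu,z)/\mu$. Its size-biased version is $(1+\mathrm{Bin}(\mu-1,z))/\mu$, with mean $z+q_i/\mu$. By Jensen's inequality,
$$\mathbb E[W\ln(1+NW)]\le z\ln(1+Nz+Nq_i/\mu).$$
For $i\in U$ we have $Nz\le1$, and so $\mathbb E[\psi(W)]\le(1+2\kappa)z$. For $i\notin U$, concavity of the logarithm gives
$$\mathbb E[\psi(W)]\le\psi(z)+\kappa q_i\min\{1,Ny_i\}/\mu.$$
For these positions we also have
$$\psi(1-\pi_i)-\psi(z)\ge\psi(y_i)-\psi(z)\ge(q_i-p_i)\big(1+\kappa\ln(1+Ny_i)\big).$$
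Let $J=\{i:p_i<1/2\}$ and $V=G+\eta G_J$. Summing over the positions gives
$$\mathbb E[\Psi-\Psi'\mid B=b]\ge V-(1+2\kappa)L-\Gamma,\qquad\Gamma:=\frac\kappa\mu\sum_{i\notin U}q_i\min\{1,Ny_i\}.\tag{7}$$

**Step 3: the cost of genetic drift.** If $Q\ge1$, then $G\ge1/30$ by Lemma 7, and $\Gamma\le\kappa n(1-Y)/\mu\le(1-Y)G/2$. If $Q<1$, then $\Gamma\le\kappa\sum_{i\notin U}q_iy_i\le\kappa(G+Q)\le31\kappa G$. In both cases,
$$\Gamma\le\big((1-Y)/2+31\kappa\big)V.$$

**Step 4: the cost of the margins.** Since $8b\le1/2$, Lemma 6 gives
$$V=(1-3\eta)G+\eta(3G+G_J)\ge(1+\eta)(1-b)\sigma.$$
By Step 1, it follows that $(1+2\kappa)L\le(1-\eta/2)YV$. The right-hand side of (7) is therefore at least
$$V\Big(\frac{1-Y}2+\frac{Y\eta}2-31\kappa\Big)\ge\frac{G(1-Y+\eta)}4.$$

**Step 5: the runtime.** In a non-final state, $1-Y\ge\Phi^*/n\ge\Phi/(3n)$. Together with $\eta\ge\gamma$ and (5), this shows that the last expression is $\Omega(\Phi/n)=\Omega(\Psi/n)$. The event $B>2\gamma$ has probability at most $e^{-\mu/4}=o(n^{-3})$, and $\Psi$ never exceeds $2n$. So the unconditional drift is also $\Omega(\Psi/n)$. Theorem 5 gives $O(n\log n)$ generations. ∎

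*Proof of Theorem 1(a).* If $\Lambda=\mu^2$, then $\ln n\le\mu<n$ and Theorem 9 applies. Otherwise $\mu\ge n^{1/3}$ and Theorem 10 applies. ∎

## 5 A Lower Bound for the UMDA with Standard Margins

**Theorem 11.** *There are constants $c,c'>0$ such that the following holds for all large $n$, margins $1/n$, and $30\mu\le\lambda\le c\Lambda$. There is a monotone environment in which, with probability at least $1-e^{-c'\gamma^2n}$, we have $\Phi_t\ge\gamma n/6$ and no optimal offspring throughout the first $e^{c'\gamma^2n}$ generations. Each $f_t$ is BinVal with a bit order that depends only on $p_t$.*

This implies Theorem 1(b), since $\gamma^2n\ge(\Lambda/\lambda)^2\ln n$. The hypothesis gives
$$\gamma\le1/30,\qquad\gamma\mu\ge1/c,\qquad\mu\ln n\le c\gamma n,\qquad\gamma^2n\ge c^{-2}\ln n.\tag{8}$$
We will choose positive constants $c_1,c_2,c_3$ in this order, and then take $c$ sufficiently small.

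### 5.1 The environment

The environment aims to make selection pick the offspring that carry at least one of many rare ones. The average number of ones then increases by only about $1-\gamma/2$.

Let $Z=\{i:\pi_i=0\}$, and call position $i$ a *singleton* if $\pi_i=1/\mu$. Let $k$ be the largest integer with $1-(1-1/\mu)^k\le0.95\gamma$. By (8),
$$1-(1-1/\mu)^k\ge0.94\gamma,\qquad k\le-\mu\ln(1-0.95\gamma)\le\gamma\mu.$$
Let $S$ consist of the first $k$ singletons, or of all singletons if there are fewer. The environment uses BinVal with the positions of $S$ most significant, followed by those of $Z$, followed by the rest. Within each group, positions are ordered by index. Since $\mu<n$, this order is determined by $p_t$.

A state is *stocked* if it has at least $k$ singletons, and *rich* if $|Z|\ge\gamma n/10$. Call $b$ *central* if $|b-\gamma|\le\gamma/200$.

**Lemma 12.** *There is a constant $c_1>0$ such that, from any rich state, with probability at least $1-e^{-c_1\mu}$ the value $B$ is central and the next state is stocked.*

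*Proof.* By (2), it suffices to consider a fixed central $b$. Let $Z_0$ be the first $\lceil0.044\gamma n\rceil$ positions of $Z$. The strings with a one in $S\cup Z_0$ are fitter than all others. Their total probability is at most $0.994\gamma+1/n\le b$, so $h_b=1$ on them.

Consequently, each non-zero pattern on $Z_0$ is exactly $1/b$ times as likely in a selected individual as in an offspring. The number $X$ of ones that a selected individual has in $Z_0$ thus satisfies
$$\Pr(X\ge1)\ge0.043,\qquad\mathbb E[2^X]=1+\frac{(1+1/n)^{|Z_0|}-1}{b}\le1.05.$$
By a Chernoff bound and the exponential Markov inequality, the selected individuals together have between $0.04\mu$ and $\mu/2$ ones in $Z_0$, except with probability $e^{-\Omega(\mu)}$.

Given the number of these ones in each individual, their positions form independent uniform subsets of $Z_0$. Place the ones one at a time. Each lands on an occupied position with probability at most $\mu/(|Z_0|-\mu)=o(1)$. Except with probability $e^{-\Omega(\mu)}$, this happens at most $0.001\mu$ times. At least $0.038\mu\ge k$ positions then receive exactly one one. Since $\mu\ge30/c$ is large, the failure probabilities sum to at most $e^{-c_1\mu}$. ∎

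### 5.2 Comparison with neutral sampling

For the next lemma, number the positions by decreasing significance. Let $x^*$ be the lexicographically smallest string with $h_b(x^*)>0$. For a selected individual $x$, let $F$ be the first position where $x$ differs from $x^*$, with $F=n+1$ if $x=x^*$.

**Lemma 13.** *Given $B=b$, a selected individual $x$ can be coupled with a sample $\tilde x$ from the product distribution $p$ so that $\tilde x\le x$ and $\Delta:=\sum_i(x_i-\tilde x_i)$ satisfies $\mathbb E[2^\Delta]\le2/b$. If the first one of $x^*$ is in a position $j$ with $p_j=1/n$, then $F\ne j$, we have $\Delta\le1$ whenever $F<j$, and*
$$\mathbb E[2^\Delta1_{F>j}]\le\frac4{nb},\qquad\Pr(\Delta=0)\ge\frac b2-\frac1n.$$

*Proof.* Generate the bits in order from independent uniform variables $V_i$. Set $\tilde x_i=1$ if $V_i<p_i$. Set $x_i=1$ if $V_i$ is below the conditional probability of $x_i=1$ given $x_1,\dots,x_{i-1}$. This conditional probability is at least $p_i$ because $h_b$ is monotone, and it equals $p_i$ after position $F$.

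Given $x$, the bits $\tilde x_i$ are independent. A position $i<F$ with $x^*_i=1$ contributes a factor of at most $2-p_i\le1/p_i$ to $\mathbb E[2^\Delta\mid x]$. Position $F$ contributes at most $2$, and all other positions contribute $1$.

Put $x^*_{n+1}=0$ and $p_{n+1}=1$. The possible values of $F$ are the $l$ with $x_l^*=0$, and
$$\Pr(F=l)\le\frac{p_l}b\prod_{i<l,\,x_i^*=1}p_i\prod_{i<l,\,x_i^*=0}y_i.$$
It follows that
$$\mathbb E[2^\Delta]\le\frac2b\sum_{l:\,x^*_l=0}p_l\prod_{i<l,\,x^*_i=0}y_i=\frac2b.$$
On the event $F>j$, we may bound the factor of position $j$ by $2$ in place of $1/p_j=n$. This gives the bound $4/(nb)$. If $F<j$, then $x$ and $\tilde x$ can differ only in position $F$.

Finally, let $P_i=p_1+\dots+p_{i-1}$. Every string with $h_b>0$ has a one among its first $j$ bits, so $P_j\ge b-1/n$. For $i<j$, consider the event that $x_1=\dots=x_{i-1}=0$ and $V_i<p_i$. These events are disjoint, and each implies $\Delta=0$. Hence
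$$\Pr(\Delta=0)\ge\sum_{i<j}p_i(1-P_i/b)^+\ge\int_0^{P_j}(1-z/b)^+dz\ge\frac b2-\frac1n.\qquad∎$$

In each generation, take $\mu$ independent copies of this coupling given $B$. Let $\tilde\pi_{t+1}$ be the average of the strings $\tilde x$, and let $R_t$ be the average of the values $\Delta$. Given the past, the coordinates of $\tilde\pi_{t+1}$ are independent with distributions $\mathrm{Bin}(\mu,p_t(i))/\mu$. Moreover, $\|\pi_{t+1}-\tilde\pi_{t+1}\|_1=R_t$.

Let $K=\log_2(2e/\gamma)$, so that $1\le K\le1/(4\gamma)$. Since $\mathbb E[B^{-\mu}]=\binom\lambda\mu\le(e/\gamma)^\mu$, Lemma 13 gives $\mathbb E[2^{\mu R_t}\mid\text{past}]\le2^{\mu K}$. By Jensen's inequality,
$$\mathbb E[e^{\theta R_t}\mid\text{past}]\le e^{\theta K}\qquad(0\le\theta\le\mu\ln2).\tag{9}$$

To improve this in rich states, we charge the cost of an unstocked state to the generation that produced it. Let $\nu_t$ be the indicator that $\pi_t$ is not stocked, and define
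$$\hat R_t=R_t-K\nu_t+3K\nu_{t+1},\qquad m_t=\begin{cases}1-0.45\gamma&\text{if $\pi_t$ is rich,}\\4K&\text{otherwise.}\end{cases}$$
For non-negative weights with $a_{t+1}\le3a_t$, this definition gives
$$\sum_{t=r}^{\tau-1}a_tR_t\le Ka_r+\sum_{t=r}^{\tau-1}a_t\hat R_t.\tag{10}$$

**Lemma 14.** *Let $c_2=\min\{c_1/4,1/100\}$ and $\theta_0=c_2\gamma\mu$. For $0\le\theta\le\theta_0$, we have $\mathbb E[e^{\theta\hat R_t}\mid\text{past}]\le e^{\theta m_t}$.*

*Proof.* If the state is not rich, use $\hat R_t\le R_t+3K$ and (9). Suppose that it is rich, and let $\mathcal B$ be the failure event of Lemma 12. By (8), $\theta_0\ge1$. Convexity, the Cauchy–Schwarz inequality and (9) give
$$E:=\mathbb E\big[(e^{\theta(R_t+3K)}-1)1_{\mathcal B}\big]\le\frac\theta{\theta_0}e^{4\theta_0K-c_1\mu/2}\le\theta e^{-c_1\mu/4}\le\frac\theta\mu\le\frac{\theta\gamma}{100}.$$

*Case 1: the state is not stocked.* Then $\mathbb E[e^{\theta\hat R_t}]\le\mathbb E[e^{\theta(R_t-K)}]+E\le1+E\le e^{\theta m_t}$.

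*Case 2: the state is stocked.* Fix a central $b$. An offspring has a one in $S$ with probability at most $0.95\gamma<b$. It has a one in $S\cup Z$ with probability at least
$$0.94\gamma+(1-0.95\gamma)(1-e^{-\gamma/10})\ge1.03\gamma>b.$$
The first one of $x^*$ therefore lies in $Z$, and all of Lemma 13 applies. With $\alpha=\theta/\mu\le\gamma/100$,
$$\begin{aligned}\mathbb E[e^{\alpha\Delta}]-1&\le(e^\alpha-1)\Pr(\Delta\ge1)+\frac\alpha{\ln2}\mathbb E[2^\Delta1_{F>j}]\\&\le\alpha(1+\alpha)\Big(1-\frac b2+\frac1n\Big)+\frac{6\alpha}{nb}\le\alpha(1-0.47\gamma).\end{aligned}$$
The last step uses that $\gamma^2n$ is large. Taking the $\mu$-th power gives $\mathbb E[e^{\theta R_t}\mid B=b]\le e^{\theta(1-0.47\gamma)}$. Outside $\mathcal B$, the value $B$ is central and $\hat R_t=R_t\ge0$. Hence $\mathbb E[e^{\theta\hat R_t}]\le e^{\theta(1-0.47\gamma)}+E\le e^{\theta m_t}$. ∎

### 5.3 Proof of Theorem 11

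The margins insert zeros only at the upper border, so we must show that almost all marginals lie there. Let $U_t$ and $Z_t$ be the sets of positions with $\pi_t(i)=1$ and $\pi_t(i)=0$, and let $I_t=n-|U_t|-|Z_t|$.

Define functions on $[0,1]$ by
$$g_0(z)=\min\{1,\mu z,\mu(1-z)\},\qquad g_{j+1}(z)=\mathbb E\big[g_j(\mathrm{Bin}(\mu,z)/\mu)\big].$$
Put $\rho=1+1/(3\mu)$ and $w_j=6/(\rho^{j+1}-1)$. Lemma 15 in the Appendix shows that $g_j$ is $w_j$-Lipschitz and that
$$w_j\le\frac{18\mu}{j+1},\qquad w_j\le3w_{j+1},\qquad w_{j+d}\le\rho^{-d}w_j,\qquad\sum_{j\ge0}w_j=O(\mu\ln\mu).\tag{11}$$

**Step 1: a likely event.** Let $\delta=\gamma/100$. For $t<\tau$, define
$$\xi_t=\prod_i\frac{1-\delta(1-\tilde\pi_{t+1}(i))}{1-\delta(1-p_t(i))},\qquad\xi_{t,\tau}=\prod_i\frac{1+g_{\tau-t-1}(\tilde\pi_{t+1}(i))}{1+g_{\tau-t}(p_t(i))}.$$
Both have conditional mean $1$, because the coordinates of $\tilde\pi_{t+1}$ are independent.

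Let $M=c_3\gamma^2n$ and $\tau^*=\lceil e^{M/4}\rceil$. For $0\le r<\tau\le\tau^*$, consider the four sums
$$\sum_{t=r}^{\tau-1}\ln\xi_t,\qquad\sum_{t=r}^{\tau-1}\delta(\hat R_t-m_t),\qquad\sum_{t=0}^{\tau-1}\ln\xi_{t,\tau},\qquad\sum_{t=0}^{\tau-1}\frac{c_2\gamma}{18}w_{\tau-t-1}(\hat R_t-m_t).$$
The exponential of each has mean at most $1$. For the second and fourth, this follows from Lemma 14, as all coefficients are at most $\theta_0$. By Markov's inequality and a union bound, with probability at least $1-16e^{-M/2}$ all these sums are at most $M$. Steps 2–4 take place on this event, with all times at most $\tau^*$.

**Step 2: few marginals lie between the borders.** Fix $\tau\ge1$ and let
$$W_t=\sum_i\ln\big(1+g_{\tau-t}(\pi_t(i))\big).$$
Then $W_\tau=I_\tau\ln2$, and $W_0\le nw_\tau/2$ because $g_\tau(0)=0$. Pass from $\pi_t$ to $p_t$, then to $\tilde\pi_{t+1}$, and then to $\pi_{t+1}$. Since $\|p_t-\pi_t\|_1\le1$,
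$$W_{t+1}-W_t\le w_{\tau-t}+\ln\xi_{t,\tau}+w_{\tau-t-1}R_t.$$
Sum over $t$, and use (10) and the last two sums of Step 1. As $\pi_0$ is not rich, we obtain
$$I_\tau\ln2\le\frac{nw_\tau}2+M+\frac{18M}{c_2\gamma}+2\sum_jw_j+5K\sum_{t<\tau:\ \pi_t\text{ not rich}}w_{\tau-t-1}.$$
By (8) and (11), $\sum_jw_j=O(c\gamma n)$ and $K\sum_jw_j=O(cn)$. For small $c_3$ and $c$, the three middle terms sum to at most $\gamma n/400$.

Let $t_1=50\mu$. Since $\rho\ge e^{1/(4\mu)}$ and $w_\mu\le18$, we have $w_{t_1}\le10^{-4}$. Suppose that $\tau\ge t_1$ and that $\pi_t$ is rich for all $t_1\le t<\tau$. Then the last sum is at most $\rho^{-(\tau-t_1)}\sum_jw_j$, and so
$$I_\tau\le\frac{\gamma n}{200}+\frac n{200}\rho^{-(\tau-t_1)}.\tag{12}$$
This is at most $\gamma n/100$ once $\tau\ge t_2:=t_1+\lceil4\mu\ln(1/\gamma)\rceil$.

**Step 3: the distance from the optimum.** Let
$$\Theta_t=-\frac1\delta\sum_i\ln\big(1-\delta(1-\pi_t(i))\big).$$
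The function $z\mapsto-\delta^{-1}\ln(1-\delta z)$ has slope between $1$ and $1/(1-\delta)$ on $[0,1]$. Hence $(1-\delta)\Theta_t\le\Phi_t\le\Theta_t$. The same three transitions as in Step 2 give
$$\Theta_{t+1}-\Theta_t\ge\frac{|U_t|}n-\frac{|Z_t|/n+R_t}{1-\delta}-\frac{\ln\xi_t}\delta.$$
For small $c_3$ and $c$, we have $3M/\delta+6K\le\gamma n/100$. By (10) and the first two sums of Step 1,
$$\Theta_\tau\ge\Theta_r-\frac{\gamma n}{100}+\sum_{t=r}^{\tau-1}\Big(\frac{|U_t|}n-\frac{|Z_t|/n+m_t}{1-\delta}\Big).\tag{13}$$
Every summand is at least $-6K\ge-\gamma n/100$.

**Step 4: the states remain rich.** We have $Kt_2=O(\mu\ln^2(1/\gamma))=O(\lambda)=o(n)$ and $\Theta_0\ge n/2$. So (13) with $r=0$ gives $\Phi_\tau\ge0.4n$ for all $\tau\le t_2$.

We now prove by induction on $\tau\ge t_1$ that $\pi_\tau$ is rich and $\Phi_\tau\ge\gamma n/6$. The induction hypothesis makes (12) available at all times from $t_1$ to $\tau$. For $\tau\le t_2$, the claim follows from $|Z_\tau|\ge\Phi_\tau-I_\tau\ge0.39n$.

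For $\tau>t_2$, let $r$ be the last time before $\tau$ with $\Theta_r\ge\gamma n/5$. Then $r\ge t_2$. For $r<t<\tau$, the state is rich, $|Z_t|\le\Theta_t<\gamma n/5$ and $I_t\le\gamma n/100$. The corresponding summand of (13) is thus at least
$$1-0.21\gamma-\frac{1-0.25\gamma}{1-0.01\gamma}\ge0.$$
Allowing for the summand at $t=r$, we get $\Theta_\tau\ge0.18\gamma n$. Hence $\Phi_\tau\ge\gamma n/6$ and $|Z_\tau|\ge\Phi_\tau-I_\tau\ge\gamma n/10$. This completes the induction.

**Step 5: the optimum is not sampled.** In a state with $\Phi_t\ge\gamma n/6$, an offspring is optimal with probability $\prod_ip_t(i)\le e^{1-\gamma n/6}$. The total failure probability over $\tau^*$ generations is therefore at most
$$16e^{-M/2}+\tau^*\lambda e^{1-\gamma n/6}\le e^{-M/4},$$
by (8). The theorem follows with $c'=c_3/4$. ∎

## 6 Conclusion

For $\mu\ge\ln n$ and $\lambda\ge C\mu$, the UMDA with standard margins has a threshold in monotone environments at $\lambda=\Theta(\min\{\mu^2,n/\ln n\})$. Above it, $O(n\log n)$ generations suffice in expectation. Asymptotically below it, a frequency-dependent version of BinVal takes superpolynomial time. The standard margins are critical, since narrowing them by any constant factor removes the threshold once $\lambda/\mu$ exceeds a suitable constant.

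Our lower bound needs a fitness function that responds to the marginals. We have not determined whether a fixed strictly monotone function can be hard when $C\mu\le\lambda=o(\Lambda)$. For the (1+1) EA, fixed functions are provably easier than changing ones [11, 16], and the same may be true of the UMDA.

## Appendix

The following proof uses the classical description of the neutral Wright–Fisher chain by its ancestral lineages [7].

**Lemma 15.** *For $\mu\ge2$, each function $g_j$ of Section 5.3 is $w_j$-Lipschitz, and (11) holds.*

*Proof.* The first three statements of (11) follow, in order, from
$$\rho^{j+1}-1\ge\frac{j+1}{3\mu},\qquad\rho^{j+2}-1\le(\rho+1)(\rho^{j+1}-1),\qquad\rho^{j+d+1}-1\ge\rho^d(\rho^{j+1}-1).$$
The terms with $j<\mu$ sum to at most $18\mu(1+\ln\mu)$. The others sum to at most $18\sum_{d\ge0}\rho^{-d}=O(\mu)$.

The function $g_0$ is $\mu$-Lipschitz. For $j\ge1$, let $N_1=\mu$, and let $N_{j+1}$ be the number of distinct values among $N_j$ independent uniform draws from $[\mu]$. The expectation of $(\mathrm{Bin}(\mu,z)/\mu)^N$ is the probability that $N$ draws with replacement from $\mu$ independent $\mathrm{Bernoulli}(z)$ bits all give one. By induction,
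$$g_j(z)=\mathbb E\big[1-z^{N_j}-(1-z)^{N_j}\big].$$
The expression in brackets vanishes if $N_j=1$, and is $N_j$-Lipschitz otherwise. So $g_j$ is $2u_j$-Lipschitz, where $u_j=\mathbb E[N_j]-1>0$.

For $N\le\mu$, the Bonferroni inequalities give
$$\mu\big(1-(1-1/\mu)^N\big)\le N-\frac1\mu\binom N2+\frac1{\mu^2}\binom N3\le N-\frac{N(N-1)}{3\mu}.$$
By Jensen's inequality, $u_{j+1}\le u_j\big(1-(u_j+1)/(3\mu)\big)$. This implies $1+1/u_{j+1}\ge\rho(1+1/u_j)$. Since $1+1/u_1\ge\rho$, we get $u_j\le1/(\rho^j-1)$, and hence $2u_j\le w_{j-1}/3\le w_j$. ∎
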